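# Sharp parameter thresholds for quasi-Newton Linear-Programming-Newton and Levenberg–Marquardt methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Linear-Programming-Newton and Levenberg–Marquardt methods converge quadratically to nonisolated solutions by letting a parameter vanish with the residual. We determine how fast it may vanish when full steps are taken and the Jacobian is replaced by a least change secant update. Let the parameter be $\kappa=\varphi(\|F(z)\|)$, where $\varphi$ is nondecreasing, varies at most like a power, and tends to zero at zero. The Levenberg–Marquardt weight is $\kappa^2$. Each method is locally convergent on all constrained systems with a Lipschitz Jacobian and a local error bound if and only if $\varphi(t)\ge ct^{1/3}$ near zero for some $c>0$. In that case a residual $\delta$ is reached in $O(\log(1/\delta)+\varphi(\delta)^{-2})$ iterations, and the second term is attained in the worst case. If $\varphi(t)\ge c(\log(1/t))^{-1/2}$ near zero and the feasible set is convex, convergence is R-superlinear. The classical choices fail. With Broyden's update, the original Linear-Programming-Newton method, and the Levenberg–Marquardt method with weight $\|F(z)\|^s$, $2/3<s\le2$, can diverge to infinity on a linear system in three variables, from data arbitrarily close to a solution and its Jacobian.

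**Keywords:** constrained equations; nonisolated solutions; error bound; Broyden's update; Levenberg–Marquardt method; local convergence.

**AMS Subject Classification:** 90C30; 65K05; 65H10

## 1. Introduction

This work determines how much regularization two basic secant methods need near nonisolated solutions of

$$F(z)=0,\qquad z\in\Omega. \tag{1}$$

Here $\Omega\subseteq\mathbb R^n$ is closed and $F:\mathbb R^n\to\mathbb R^m$ has a locally Lipschitz derivative. Fix a closed convex set $\mathcal X\subseteq\mathbb R^{m\times n}$, a matrix norm $\|\cdot\|_\star$ given by an inner product, and one of the two subproblems below.

**Algorithm 1**

*Step 0:* take $z^0\in\Omega$, $M_0\in\mathbb R^{m\times n}$ and $k=0$.

*Step 1:* stop if $F(z^k)=0$. Otherwise put $\kappa_k=\varphi(\|F(z^k)\|)$ and $z^{k+1}=z^k+d^k$, where $d^k$ is obtained from

$$\min_{d,\gamma}\ \gamma\quad\text{s.t.}\quad\|F(z^k)+M_kd\|\le\kappa_k\gamma,\quad\|d\|\le\gamma,\quad z^k+d\in\Omega, \tag{LP}$$

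or from

$$\min_d\ \|F(z^k)+M_kd\|^2+\kappa_k^2\|d\|^2\quad\text{s.t.}\quad z^k+d\in\Omega. \tag{LM}$$

*Step 2:* let $M_{k+1}$ be the $\|\cdot\|_\star$-projection of $M_k$ onto $\{N\in\mathcal X\mid Nd^k=F(z^{k+1})-F(z^k)\}$. Increase $k$ and return to Step 1.

Throughout, the rule $\varphi:(0,\infty)\to(0,\infty)$ satisfies, for some $\nu>0$,

$$\lim_{t\to0}\varphi(t)=0,\qquad 1\le\frac{\varphi(s)}{\varphi(t)}\le\Big(\frac st\Big)^\nu\quad\text{for }s\ge t. \tag{2}$$

Examples are $t^\sigma$ and $(\log(2+1/t))^{-b}$ with $\sigma,b>0$. Step 2 is the least change update of [4]. For the Frobenius norm and $\mathcal X=\mathbb R^{m\times n}$ it is Broyden's update [2].

With exact Jacobians and $\varphi(t)=t$, subproblem (LP) gives the Linear-Programming-Newton method of Facchinei, Fischer and Herrich [5], up to a rescaling of $\gamma$. It converges quadratically under a local error bound. So does the Levenberg–Marquardt method (LM), for $\varphi(t)=t^\sigma$ with $1/2\le\sigma\le1$ when $\Omega=\mathbb R^n$ [6, 13], and for $\varphi(t)=t$ when $\Omega$ is convex [8]. These results, like the framework of [7], depend on the step being bounded by a multiple of the distance to the solution set.

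For secant matrices, such a bound is automatic if $\Omega=\mathbb R^n$ and the Jacobian has full rank, as in [3, 12]. Under an error bound alone it is not. Martínez and Fernández [10] recovered it by freezing $\kappa_k$ in (LP) at a small constant, and proved linear convergence. They later gave a superlinearly convergent secant modification [11]. For Broyden's method at singular roots without an error bound, see [9]. To our knowledge, it has not been decided whether the classical rules need modifying at all, or which residual rules can replace them.

We show that the answer is the same for (LP) and (LM), and is governed by two conditions:

$$\liminf_{t\to0}\ \varphi(t)\,t^{-1/3}>0, \tag{3}$$

$$\liminf_{t\to0}\ \varphi(t)\sqrt{\log(1/t)}>0. \tag{4}$$

For problems with a local error bound (Assumption 1 below), we prove the following.

- Condition (3) is necessary and sufficient for local convergence on every such problem.
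- Under (3), a residual $\delta$ is reached in $O(\log(1/\delta)+\varphi(\delta)^{-2})$ iterations, and the second term is attained. Hence (4) is necessary and sufficient for a logarithmic worst-case count.
- Under (4), convergence is R-linear, and it is R-superlinear if $\Omega$ is convex.
- With the classical rules, the iterates can tend to infinity for $F(z)=(z_1,0,0)$ on $\mathbb R^3$. On a $C^\infty$ problem over a half-space, this can happen even with $M_0=F'(z^0)$.

The positive results hold for all norms and all least change updates. Their matrix estimate is the bounded deterioration argument of [3], in the form used in [10]. The step bound and the monotonicity of the residual are both lost, and we replace them by an estimate for the sum of the residuals raised to the power $2/3$. The negative results use Broyden's update, with the maximum norm in (LP) and the Euclidean norm in (LM). In the linear examples every subproblem has a unique solution, so tie-breaking plays no role.

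We write $\|\cdot\|$ for the vector norms and the induced matrix norm, $\mathcal B_R(z)$ for a closed ball, $|\cdot|$ for the Euclidean norm, and $u\cdot v$ for the Euclidean inner product. Scaling $\|\cdot\|_\star$ does not affect Step 2, so in Section 2 we assume $\|M\|\le\|M\|_\star$. Finally,

$$r_k=\|F(z^k)\|,\qquad\rho_k=\|M_{k+1}-M_k\|_\star.$$

## 2. Local convergence

Let $Z$ be the solution set of (1), and fix $z^*\in Z$.

**Assumption 1.** There are $R_0,\ell,L>0$ such that

$$\operatorname{dist}(w,Z)\le\ell\|F(w)\|\quad\text{for }w\in\mathcal B_{R_0}(z^*)\cap\Omega,$$

and such that $F'(w)\in\mathcal X$ and $\|F'(z)-F'(w)\|_\star\le L\|z-w\|$ for $z,w\in\mathcal B_{R_0}(z^*)$.

This assumption is in force throughout the section. A *run* is a sequence generated by Algorithm 1, with any choice of subproblem solutions. It *starts within* $\eta$ if $\|z^0-z^*\|\le\eta$ and $\|M_0-F'(z^*)\|_\star\le\eta$.

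The method is *locally convergent* at $z^*$ if for each $R>0$ there is $\eta>0$ such that every run starting within $\eta$ is well defined, stays in $\mathcal B_R(z^*)$, and stops at or converges to a point of $Z$.

Both subproblems have solutions by coercivity. We begin with the matrices.

**Proposition 2.1.** *Let $R\le R_0$, $\|z^0-z^*\|\le R/2$, $\|M_0-F'(z^*)\|_\star\le LR$ and $\sum_{j<k}\|d^j\|\le R/2$. Then $M_1,\dots,M_k$ are well defined, and*

$$\|M_j-F'(z^*)\|_\star\le3LR\quad(j\le k),\qquad\sum_{j<k}\rho_j^2\le8L^2R^2.$$

*Proof.* For $j<k$, the matrix $N_j=\int_0^1F'(z^j+td^j)\,dt$ belongs to the set in Step 2. Put

$$a_j=\|M_j-N_j\|_\star,\qquad b_j=\|M_{j+1}-N_j\|_\star,\qquad D_j=\|M_j-F'(z^j)\|_\star.$$

The projection inequality gives $\rho_j^2\le a_j^2-b_j^2$. Both $F'(z^j)$ and $F'(z^{j+1})$ lie within $L\|d^j\|/2$ of $N_j$, so

$$0\le a_j-b_j\le D_j-D_{j+1}+L\|d^j\|.$$

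Since $D_0\le3LR/2$, each of $D_j$, $a_j$ and $\sum_{j<k}(a_j-b_j)$ is at most $2LR$. The first bound follows because $z^j\in\mathcal B_R(z^*)$. The second follows from $\rho_j^2\le4LR(a_j-b_j)$. ∎

**Lemma 2.2.** *Let $\theta=1/(16\ell)$ and $R\le\min\{R_0/2,\theta/(5L)\}$. Suppose that $z^k\in\mathcal B_R(z^*)$, $\|M_k-F'(z^*)\|_\star\le3LR$ and $\kappa_k\le\theta$. Then*

$$\|d^k\|\le\frac{r_k}{8\kappa_k}. \tag{5}$$

*If also $z^{k+1}\in\mathcal B_R(z^*)$, then*

$$r_{k+1}\le\frac18\Big(1+\frac{\rho_k}{\kappa_k}\Big)r_k. \tag{6}$$

*If moreover $\Omega$ is convex, then*

$$r_{k+1}\le\Big(10\ell\kappa_k+\frac{\rho_k}{\kappa_k}\Big)r_k. \tag{7}$$

*Proof.* Let $Q(w)=F(z^k)+M_k(w-z^k)$. The map $Q-F$ vanishes at $z^k$ and is $\theta$-Lipschitz on $\mathcal B_{2R}(z^*)$. This ball contains the nearest solutions to every point of $\mathcal B_R(z^*)$. For either subproblem, optimality implies

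$$\max\{\|Q(z^{k+1})\|,\ \kappa_k\|d^k\|\}\le\|Q(w)\|+\kappa_k\|w-z^k\|\qquad(w\in\Omega). \tag{8}$$

If $w$ is a solution nearest to $z^k$, the right side is at most $2\theta\ell r_k=r_k/8$. This gives (5). The secant equation gives

$$\|F(z^{k+1})-Q(z^{k+1})\|\le\rho_k\|d^k\|, \tag{9}$$

and (6) follows.

For (7), assume $r_{k+1}>0$ and let $\hat z$ be a solution nearest to $z^{k+1}$. Then

$$\|Q(\hat z)\|\le\rho_k\|d^k\|+\frac{r_{k+1}}{16},\qquad\|\hat z-z^k\|\le\|d^k\|+\ell r_{k+1}.$$

If $\|d^k\|\le8\ell r_k$, then (9) and (8) with $w=\hat z$ yield

$$\tfrac78r_{k+1}\le2\rho_k\|d^k\|+8\ell\kappa_kr_k.$$

If $\|d^k\|>8\ell r_k$, put $s=\|d^k\|/(\|d^k\|+2\ell r_{k+1})$ and $w=z^k+s(\hat z-z^k)\in\Omega$. As $\|w-z^k\|<\|d^k\|$, optimality forces

$$\|Q(z^{k+1})\|\le\|Q(w)\|\le\|Q(\hat z)\|+(1-s)r_k\le\rho_k\|d^k\|+\tfrac5{16}r_{k+1}.$$

By (9), $\frac{11}{16}r_{k+1}\le2\rho_k\|d^k\|$.

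In both cases $r_{k+1}\le3\rho_k\|d^k\|+10\ell\kappa_kr_k$, and (5) gives (7). ∎

**Theorem 2.3.** *Under Assumption 1 and condition (3), Algorithm 1 is locally convergent at $z^*$. For sufficiently small $\eta$, every run starting within $\eta$ satisfies $\sum_k\|d^k\|<\infty$ and $\sum_k\rho_k^2\le1$.*

*Proof.* Choose $c_0>0$ with $\varphi(t)\ge c_0t^{1/3}$ for small $t$. Let $R$ be as in Lemma 2.2 and so small that

$$8L^2R^2\le1,\qquad\frac{(2+L/c_0)^2R^2}{8c_0}\le\frac R2,$$

and that $c_0r_k^{1/3}\le\kappa_k\le\theta$ whenever $z^k\in\mathcal B_R(z^*)$ and $r_k>0$. Put $u_k=r_k^{1/3}$. Take $\eta\le\min\{R/2,LR\}$ small enough to ensure $u_0\le R$.

Suppose that $\sum_{j<k}\|d^j\|\le R/2$, which is true for $k=0$. Then Proposition 2.1 and Lemma 2.2 apply. By (6) and the concavity of the cube root,

$$u_{j+1}\le\frac{u_j}2\Big(1+\frac{\rho_j}{c_0u_j}\Big)^{1/3}\le\frac{u_j}2+\frac{\rho_j}{6c_0}\qquad(j<k).$$

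The triangle inequality for the Euclidean norm now gives

$$\Big(\sum_{j\le k}u_j^2\Big)^{1/2}\le2u_0+\frac1{3c_0}\Big(\sum_{j<k}\rho_j^2\Big)^{1/2}\le(2+L/c_0)R.$$

By (5),

$$\|d^j\|\le\frac{u_j^2}{8c_0}=\frac{r_j^{2/3}}{8c_0}\qquad(j\le k). \tag{10}$$

Hence $\sum_{j\le k}\|d^j\|\le R/2$, which completes the induction.

The run therefore stays in $\mathcal B_R(z^*)$ and has finite length. If it is infinite, then $\sum r_k^{2/3}<\infty$, so its limit lies in $Z$. The bound on $\sum\rho_k^2$ comes from Proposition 2.1. ∎

**Corollary 2.4.** *Under the hypotheses of Theorem 2.3, runs starting within a sufficiently small $\eta$ have the following properties.*

*(i) If $r_k>\delta>0$ for all $k\le K$, then $K\le\log(1/\delta)+\varphi(\delta)^{-2}$.*

*(ii) If (4) holds, infinite runs converge R-linearly. If in addition $\Omega$ is convex, they converge R-superlinearly.*

*Proof.* We may assume that all $r_k<1$. Put $a_k=\log(1/r_k)$. Since $\log(1+y)\le1+y^2$ for $y\ge0$, inequality (6) gives

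$$a_{k+1}\ge a_k+T-C_T\,\rho_k^2/\kappa_k^2 \tag{11}$$

with $T=C_T=1$. Summing and using $\kappa_k\ge\varphi(\delta)$ proves (i).

If $\Omega$ is convex, fix any $T\ge1$. Eventually $10\ell\kappa_k\le e^{-T-1}$, and then (7) gives (11) with $C_T=e^{2T+2}$.

Under (4) we have $\kappa_k^{-2}=O(a_k)$. Thus (11) implies $a_{k+1}\ge(1-C\rho_k^2)a_k+T$ for some $C$ and all $k\ge k_0$. Increase $k_0$ so that $C\sum_{k\ge k_0}\rho_k^2\le1/2$. Every product of the factors $1-C\rho_k^2$ over distinct indices $k\ge k_0$ is then at least $1/2$. Therefore $a_k\ge T(k-k_0)/2$, and

$$\limsup_{k\to\infty}r_k^{1/k}\le e^{-T/2}.$$

Here $T=1$ in general, and $T$ is arbitrary if $\Omega$ is convex. Summing the tails in (10) gives the assertions for $\{z^k\}$. ∎

## 3. Sharpness results

From now on we use Broyden's update, the maximum norm in (LP), and the Euclidean norm in (LM).

*Example 3.1.* Let $Y\ne\{0\}$ be a subspace of $\mathbb R^N$, and set

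$$\Omega=\mathbb R^2\times Y,\qquad F(z)=Jz=z_1f,\qquad f=(1,0,0)^T,\qquad z^*=0.$$

Assumption 1 holds globally with $\ell=1$. For $Y=\mathbb R$ this is an unconstrained system in three variables. Broyden's update reads

$$M_{k+1}-J=(M_k-J)\Big(I-\frac{d^k(d^k)^T}{|d^k|^2}\Big). \tag{12}$$

We identify $Y$ with $\{0\}\times Y$, write $x$ for the first coordinate of $z$, and mark the next iterate by a subscript $+$.

We first solve (LP) exactly on a family of matrices that is preserved by (12). For $0<\omega\le\alpha\le1/10$, put

$$\mathbf 1=(1,1,1)^T,\qquad a=\alpha^2\mathbf 1-f,\qquad a'=(0,1,-1)^T,$$

$$p=(\omega,\sqrt{1-\omega^2},0),\qquad q=(\sqrt{1-\omega^2},-\omega,0).$$

For $\beta>0$ and $u\in Y$, define

$$M(\beta,u)=J+a(\beta p-u)^T+\alpha a'q^T.$$

Then $\|M(\beta,u)-J\|_\star\le2(\alpha+\beta+|u|)$. Let $\mathcal C=\{h\in Y\mid\|h\|_\infty\le1\}$.

**Lemma 3.2.** *Let $z\in\Omega$, $x>0$ and $\beta\ge4\omega/3$. Suppose that $h$ is the unique minimizer of $h'\mapsto u\cdot h'$ on $\mathcal C$. Put*

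$$\mu=\frac{\varphi(x)}{\alpha^2},\qquad\zeta=\frac{\mu+u\cdot h}\beta,\qquad\lambda=1-\frac{\omega\zeta}\mu,\qquad\gamma=\frac x{\lambda\mu},$$

*and assume $|\zeta|\le1$. Then (LP), with the matrix $M(\beta,u)$, has the unique solution $(d,\gamma)$, where $d=\gamma(\zeta p+h)$. The updated matrix is $M(\beta_+,u_+)$, and*

$$x_+=\frac x\lambda,\qquad\beta_+=\beta-\frac{\mu\zeta}{\zeta^2+|h|^2},\qquad u_+=u+\frac{\mu h}{\zeta^2+|h|^2}. \tag{13}$$

*Proof.* Write $M=M(\beta,u)$ and $\kappa=\varphi(x)$. We have $\|h\|_\infty=1$ and $u\cdot h<0$, so $\lambda\ge1-\omega/\beta>0$. Substitution gives

$$x+d_1=\frac x\lambda=\gamma\mu=(\beta p-u)\cdot d,\qquad q\cdot d=0.$$

Hence $F(z)+Md=\gamma\mu(f+a)=\kappa\gamma\mathbf 1$ and $\|d\|_\infty=\gamma$. Thus $(d,\gamma)$ is feasible, and (13) follows from (12).

To prove optimality, define $\pi\in\mathbb R^3$ by

$$\pi_1=\frac{\alpha^2\beta}{\beta-\omega},\qquad\pi_2+\pi_3=1-\pi_1,\qquad\pi_3-\pi_2=\frac{\pi_1\sqrt{1-\omega^2}}\alpha.$$

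Since $\alpha^2<\pi_1\le4\alpha^2$, all entries of $\pi$ are positive. Moreover $\pi\cdot Mp=\pi\cdot Mq=0$ and $\pi\cdot a=\alpha^2-\pi_1$. If $(d',\gamma')$ is feasible and $h'$ is the $Y$-component of $d'$, then

$$\kappa\gamma'\ge\pi\cdot(F(z)+Md')=\pi_1x+(\pi_1-\alpha^2)\,u\cdot h'\ge\pi_1x+(\pi_1-\alpha^2)\,\gamma'\,u\cdot h.$$

Both inequalities are equalities at $(d,\gamma)$. As $u\cdot h<0$, it follows that $\gamma'\ge\gamma$. If $\gamma'=\gamma$, then $h'=\gamma h$ and $F(z)+Md'=\kappa\gamma\mathbf 1$. The vectors $Mp$ and $Mq$ are independent, so $d'=d$. ∎

**Proposition 3.3.** *Consider (LP) with $\varphi(t)=t$ on Example 3.1 with $Y=\mathbb R$. For every $\eta>0$ there is a run starting within $\eta$, with unique subproblem solutions, such that $z_3^k\to\infty$ and $r_{k+1}\le\frac57r_k$ for all $k$.*

*Proof.* Take $\omega=\alpha$, $\beta_0=2\alpha$ and $z^0=(\alpha^3/10,0,0)$, so that $\mu_0=\alpha/10$. Write $u_k=-s_k\mu_k$, with $s_0\in[2,3]$ to be chosen. For small $\alpha$ these data lie within $\eta$.

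While $s_k\in[2,3]$ we have $h=1$, and the formulas of Lemma 3.2 become

$$\zeta_k=\frac{\mu_k(1-s_k)}{\beta_k},\qquad\lambda_k=1+\frac\alpha{\beta_k}(s_k-1),\qquad s_{k+1}=\lambda_k\Big(s_k-\frac1{1+\zeta_k^2}\Big).$$

We claim that $s_0,\dots,s_k\in[2,3]$ implies

$$\tfrac25\le\alpha/\beta_k\le\tfrac35,\qquad|\zeta_k|\le\tfrac15,\qquad\tfrac75\le\lambda_k\le\tfrac{11}5. \tag{14}$$

Indeed, if (14) holds at the earlier indices, then $\mu_j\le(5/7)^j\mu_0$ for $j\le k$. By (13), $|\beta_k-2\alpha|\le\sum_{j<k}2\mu_j^2/\alpha\le\alpha/20$. This gives (14) at $k$. In particular, Lemma 3.2 applies.

By (14), $s_k=2$ implies $s_{k+1}<2$, and $s_k=3$ implies $s_{k+1}>3$. By continuity there are nested compact intervals $I_k$ of values of $s_0$ on which $s_0,\dots,s_k\in[2,3]$ and which $s_k$ maps onto $[2,3]$. Choose $s_0\in\bigcap_kI_k$. Then (14) always holds, and

$$z_3^{k+1}-z_3^k=\gamma_k=\alpha^2/\lambda_k\ge\alpha^2/3.\qquad∎$$

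To treat every rule that violates (3), we need a cycle of steps that almost restores the matrix but displaces the iterate.

**Lemma 3.4.** *There are $N$, a subspace $Y\subseteq\mathbb R^N$, and vectors $\bar u_i,\bar h_i\in Y$, indexed modulo 4, such that $\bar h_i$ is the unique minimizer of $h\mapsto\bar u_i\cdot h$ on $\mathcal C$, and*

$$\bar u_{i+1}=\bar u_i+\frac{\bar h_i}{|\bar h_i|^2},\qquad\sum_{i=0}^3\bar h_i\ne0.$$

*Proof.* Take independent vectors $u_0,\dots,u_3\in\mathbb R^4$ with

$$|u_0|^2=|u_2|^2=2,\qquad|u_1|^2=|u_3|^2=3,\qquad u_1\cdot u_2=u_3\cdot u_0=1,$$

and all other inner products zero. They exist because this Gram matrix is positive definite. Put $s_i=u_{i+1}-u_i$ and $h_i=s_i/|s_i|^2$. Then

$$(u_0\cdot h_j)_{j=0}^3=\big(-\tfrac25,0,\tfrac15,\tfrac13\big),\qquad(u_1\cdot h_j)_{j=0}^3=\big(\tfrac35,-\tfrac23,-\tfrac15,0\big).$$

The values for $u_2$ and $u_3$ follow by shifting all indices by two. Thus $h_i$ uniquely minimizes $u_i\cdot h$ on the polytope $\mathcal P=\operatorname{conv}\{\pm h_j\}$. Also $s_i=h_i/|h_i|^2$ and $\sum h_i=(\frac15-\frac13)(s_0+s_2)\ne0$.

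It remains to realize $\mathcal P$ as a section of a cube. Let $H=\operatorname{span}\mathcal P$, and write $\mathcal P=\{h\in H:|g_l\cdot h|\le1\text{ for all }l\}$ with finitely many $g_l\in H$. For large $\Lambda$, the operator $\Lambda I-\sum g_lg_l^T$ on $H$ is a finite sum of terms $gg^T$. For each such $g$, append $j^2$ copies of $g/j$ to the list, with $j$ so large that the new constraints are redundant.

The map $Th=(g_l\cdot h)_l$ now satisfies $Th\cdot Th'=\Lambda\,h\cdot h'$ on $H$. With $Y=TH$ we have $T\mathcal P=\mathcal C$. Take $\bar h_i=Th_i$ and $\bar u_i=T\Pi u_i/\Lambda$, where $\Pi$ is the orthogonal projection onto $H$. ∎

**Proposition 3.5.** *Consider (LP) on Example 3.1 with $Y$ from Lemma 3.4. For every $\eta>0$ there is $c>0$ such that, for all small $t>0$, some run starting within $\eta$ and some $K\ge c\,\varphi(t)^{-2}$ satisfy*

$$\frac t2\le r_k\le2t\quad(k\le K),\qquad\|z^K\|\ge\frac{c\,t}{\varphi(t)^3}. \tag{15}$$

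*The first $K$ subproblems have unique solutions.*

*Proof.* Fix $\alpha$ small in terms of $\eta$. Take

$$z^0=(t,0,0),\qquad\mu_0=\varphi(t)/\alpha^2,\qquad\omega=\mu_0^4,\qquad M_0=M(\alpha,\mu_0\bar u_0).$$

Since $\mathcal C$ is a polytope, there is $\varrho>0$ such that $\bar h_i$ remains the unique minimizer when $\bar u_i$ is perturbed by at most $\varrho$. Consider the conditions

$$|u_k/\mu_0-\bar u_k|\le\varrho,\qquad|\beta_k-\alpha|\le\alpha/2,\qquad\mu_0^{-2}|\log(x_k/t)|\le1. \tag{16}$$

Their left sides vanish at $k=0$. The constants below are independent of $k$ and of small $t$.

While (16) holds, (2) gives $\mu_k=\mu_0(1+O(\mu_0^2))$. Lemma 3.2 applies with $h=\bar h_k$, $\zeta_k=O(\mu_0)$ and $\lambda_k=1+O(\mu_0^4)$. By (13) and Lemma 3.4, each left side in (16) changes by $O(\mu_0^2)$ in one iteration. Hence (16) holds for $k\le K=\lfloor c'\mu_0^{-2}\rfloor$, with a fixed $c'>0$.

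Moreover, $\gamma_k=(t/\mu_0)(1+O(\mu_0^2))$. The $Y$-component of $z^K$ is therefore

$$\sum_{k<K}\gamma_k\bar h_k=\frac t{\mu_0}\Big(\frac K4\sum_{i=0}^3\bar h_i+O(1)\Big).$$

This proves (15). ∎

We turn to (LM). Here the iteration will be approximated by Boole's map $\tau\mapsto\tau-1/\tau$ (see [1]). We need only its two inverse branches

$$B_\pm(\tau)=\tfrac12\big(\tau\pm\sqrt{\tau^2+4}\big),$$

which are increasing and 1-Lipschitz. A *word* is a finite list of branches. Applying them in order to an initial number produces a list of *outputs*.

**Lemma 3.6.** *There are words $W_-$ and $W_+$ such that, for every initial number in $[-1,0]$:*

*(i) all outputs satisfy $1/6\le|\tau|\le5$, and the last lies in $[-3/4,-1/6]$;*

*(ii) the outputs have sum at least 3;*

*(iii) the sum of $1-\tau^2$ over the outputs is at most $-1$ for $W_-$ and at least $1$ for $W_+$.*

*Proof.* Let $W_-$ consist of five applications of $B_+$ followed by one of $B_-$. Its first output lies in $[3/5,1]$, the next four in $[4/3,5]$, and the last in $[-3/4,-1/6]$. Their sum exceeds 4, and $\sum(1-\tau^2)\le2-4\cdot\frac79<-1$.

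Let $W_+$ be $W_-$ followed by $j$ pairs $(B_+,B_-)$. We have $B_\pm(\mp2^{-1/2})=\pm2^{-1/2}$. Also, $B_+$ on $(-\infty,0]$ and $B_-$ on $[0,\infty)$ are $\frac12$-Lipschitz. So the additional outputs differ from the alternating values $\pm2^{-1/2}$ by at most 1 in total. They satisfy (i), change $\sum\tau$ by at most 1, and add $j+O(1)$ to $\sum(1-\tau^2)$. Take $j$ large. ∎

The next result says that the residuals of (LM) can follow any slowly decreasing sequence along which the weights $\varphi^2$ have a small sum.

**Proposition 3.7.** *Consider (LM) on Example 3.1 with $Y=\mathbb R$. For every $\eta>0$ there are $\vartheta,c_1,C_1>0$ with the following property. Let $K\le\infty$, and let the positive numbers $t_k$, $0\le k\le K$, satisfy*

$$t_{k+1}\le t_k\le(1+\vartheta)t_{k+1},\qquad\sum_k\varphi(t_k)^2\le\vartheta.$$

*Put $\psi_k=t_k/\varphi(t_k)$. Then some run starting within $\eta$ satisfies, at all these indices,*

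$$\frac{t_k}2\le r_k\le2t_k,\qquad-z_3^k\ge c_1\sum_{j<k}\psi_j-C_1(\psi_0+\psi_k). \tag{17}$$

*Proof.* Let $P$ be the length of $W_+$. We choose, in this order, a small $\varepsilon>0$, a matrix $G_*$, small numbers $\varrho$ and $\kappa_*$, and a small $\vartheta$. Constants in $O(\varepsilon)$ and $O(\varepsilon^2)$ depend only on $\nu$ and $P$. Constants in $O(\kappa^j)$ may also depend on $\varepsilon$ and $G_*$.

*A family of matrices.* Let $J_0$ consist of the first two columns of $J$. For $G\in\mathbb R^{3\times2}$ and $v\in\mathbb R^2$, consider

$$M=J+(G-J_0)\,[\,I\ \ {-v}\,].$$

Write a step as $d=(p+hv,h)$, with $p\in\mathbb R^2$ and $h\in\mathbb R$. Then $F(z)+Md=(x+hv_1)f+Gp$. If $h\ne0$, formula (12) gives a matrix of the same form, with

$$v_+=v+\frac ph,\qquad G_+=G-\frac{(G-J_0)(p/h)\,v_+^T}{1+|v_+|^2}. \tag{18}$$

For $G$ of rank two, let $g=g(G)$ minimize $|f+Gg|$, and let $c=c(G)$ be the minimum value. For $\alpha>0$, put $\bar f=(1,-\alpha,0)^T/(1+\alpha^2)$, and let $G_*$ have the columns

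$$G^1=\bar f+(0,0,\alpha)^T,\qquad G^2=\alpha(\bar f+\varepsilon G^1).$$

They are independent, and the projection of $f$ onto their span is $\bar f$. Hence

$$g(G_*)=(\varepsilon,-1/\alpha),\qquad c_*:=c(G_*)>0.$$

Fix $\alpha$ so small that $\|G_*-J_0\|_\star\le\eta/4$. Near $G_*$, the functions $g$ and $c$ are smooth, and $g_1,c>0$.

For $x>0$ and $\kappa=\varphi(x)$, put

$$\tau=\frac{c_*v_1}{\sqrt\varepsilon\,\kappa},\qquad w=v_2-\frac{g_2(G)}{g_1(G)}v_1.$$

We call $(\tau,\log x,w,G)$ the *state*. It determines $x$ and $M$, and therefore the step. Let $\mathcal D$ be the set of states with

$$1/8\le|\tau|\le8,\qquad|w|\le\kappa,\qquad\|G-G_*\|_\star\le\varrho,\qquad\kappa\le\kappa_*.$$

*One iteration.* Substitute $p=x\hat p$, $h=x\hat h/\kappa$ and $v=\kappa\hat v$. On $\mathcal D$, the vector $\hat v$ is bounded and $\hat v_1$ is bounded away from zero. The objective of (LM), divided by $x^2$, is

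$$|(1+\hat h\hat v_1)f+G\hat p|^2+\hat h^2+\kappa^2|\hat p+\hat h\hat v|^2.$$

Even without its last term, this quadratic is uniformly strongly convex. With $X=1/(1+c^2\hat v_1^2)$, its minimizer is therefore

$$\hat p=Xg+O(\kappa^2),\qquad\hat h=-c^2\hat v_1X+O(\kappa^2).$$

In particular $h\ne0$ when $\kappa_*$ is small, and

$$\frac{x_+}x=(1+g_1)X+O(\kappa^2),\qquad v_+-v=-\frac{\kappa\,g}{c^2\hat v_1}+O(\kappa^3).$$

By (18), $G_+-G=O(\kappa^2)$. The leading term of $v_+-v$ is parallel to $g$, so it does not change $w$. Replacing $g(G)$ by $g(G_+)$ in the definition of $w_+$ costs $O(\kappa^3)$. Hence, for some $C$,

$$\|G_+-G\|_\star\le C\kappa^2,\qquad|w_+-w|\le C\kappa^3. \tag{19}$$

At $G=G_*$ we have $g_1=\varepsilon$ and $c^2\hat v_1^2=\varepsilon\tau^2$. For small $\varrho$ and $\kappa_*$ we therefore obtain, on $\mathcal D$,

$$\begin{aligned}\log(x_+/x)&=\varepsilon(1-\tau^2)+O(\varepsilon^2),\\ \tau_+&=\tau-1/\tau+O(\varepsilon),\\ h&=-c_*\sqrt\varepsilon\,(x/\kappa)\,(\tau+O(\varepsilon)).\end{aligned} \tag{20}$$

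The second line uses $\kappa_+/\kappa=1+O(\varepsilon)$, which follows from the first line and (2). We may also assume that $\|M-J\|_\star\le\eta$ on $\mathcal D$.

*One iteration backwards.* Write $\xi=(\log x,w,G)$. Let $(\tau',\xi')$ be a state with

$$|w'|\le\kappa'/2,\qquad\|G'-G_*\|_\star\le\varrho/2,\qquad\kappa'\le\kappa_*/2, \tag{21}$$

and let $B\in\{B_+,B_-\}$ satisfy $1/7\le|B(\tau')|\le7$. We claim that this state has a predecessor in $\mathcal D$ with $\tau=B(\tau')+O(\varepsilon)$.

By (20), choose $C_0$, independent of $\varepsilon$, such that $|\log(x_+/x)|$ and $|\tau_+-\tau+1/\tau|$ are at most $C_0\varepsilon$ on $\mathcal D$. Consider the compact convex set of states given by

$$|\tau-B(\tau')|\le C_0\varepsilon,\qquad|\log x-\log x'|\le C_0\varepsilon,$$

$$|w-w'|\le4C\kappa'^3,\qquad\|G-G'\|_\star\le4C\kappa'^2.$$

For small $\varepsilon$ we have $2/3\le\kappa/\kappa'\le3/2$ on this set. For small $\kappa_*$ it is then contained in $\mathcal D$. By (19) and the choice of $C_0$, the continuous map

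$$(\tau,\xi)\longmapsto\Big(B\big(\tau'-(\tau_+-\tau+1/\tau)\big),\ \xi'-(\xi_+-\xi)\Big)$$

sends the set into itself. Brouwer's theorem gives a fixed point. There $\tau_+=\tau'$ and $\xi_+=\xi'$, which proves the claim.

*Finite $K$.* Start from $x_K=t_K$, $\tau_K=-1/2$, $w_K=0$ and $G_K=G_*$. Construct predecessors one word at a time. From index $k$, use $W_+$ if $x_k\ge t_k$ and $W_-$ otherwise. Stop at index 0, possibly inside a word. We check inductively that the backward step remains available.

Within a word, the values of $\tau$ are within $O(\varepsilon)$ of the exact outputs, since the branches are 1-Lipschitz. By Lemma 3.6(i), the required bounds on $|B(\tau')|$ hold, and each word ends in $[-1,0]$.

Take $P\vartheta\le\varepsilon/2$. By (20) and Lemma 3.6(iii), going backwards through $W_+$ decreases $\log(x_k/t_k)$, and going backwards through $W_-$ increases it. All changes within a word are $O(\varepsilon)$. The selection rule thus keeps $\log(x_k/t_k)=O(\varepsilon)$. In particular, $t_k/2\le x_k\le2t_k$.

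By (2), it follows that $\sum_{j\ge k}\kappa_j^2\le4^\nu\vartheta$ and that $\kappa_j\le4^\nu\kappa_k$ for $j\ge k$. Summing (19) gives

$$\|G_k-G_*\|_\star\le4^\nu C\vartheta,\qquad|w_k|\le16^\nu C\vartheta\,\kappa_k.$$

So (21) persists if $\vartheta$ is small.

Read forwards from $z^0=(x_0,0,0)$, these states form a run, which starts within $\eta$ for small $\vartheta$. Within one word, $x_j/\kappa_j$ is constant up to a factor $1+O(\varepsilon)$ and is comparable to $\psi_j$. By (20) and Lemma 3.6(ii), each complete word therefore satisfies $-\sum h_j\ge c_1\sum\psi_j$ with a fixed $c_1>0$. The indices $0,\dots,k-1$ meet at most two incomplete words, whose terms are bounded by a constant times $\psi_0+\psi_k$. Since $z_3^k=\sum_{j<k}h_j$, this proves (17).

*Infinite $K$.* Apply the finite case to longer and longer initial segments, and pass to a subsequence along which $(z^0,M_0)$ converges. For each fixed $k$, both $x_k$ and $|h_k|$ are bounded away from zero, by (17) and (20). The iteration is continuous wherever the residual and the step are nonzero. Hence the run from the limiting data satisfies (17). ∎

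We can now state the main result. Sufficiency holds for all norms and least change updates. Necessity holds already for the norms and the update fixed in this section.

**Theorem 3.8.** *Let $\varphi$ satisfy (2), and consider Algorithm 1 with either (LP) or (LM).*

*(i) The method is locally convergent on every problem satisfying Assumption 1 if and only if (3) holds. If (3) fails, there is a linear problem, with $\Omega$ a subspace, on which the iterates of the runs starting within $\eta$ form an unbounded set for every $\eta>0$.*

*(ii) Let $N_\eta(\delta)$ be the supremum, over runs starting within $\eta$, of the first index with $r_k\le\delta$. Under Assumption 1 and (3), for small $\eta$,*

$$N_\eta(\delta)=O\big(\log(1/\delta)+\varphi(\delta)^{-2}\big)\qquad(\delta\to0).$$

*On a fixed linear problem, for every $\eta>0$ there is $c>0$ with $N_\eta(\delta)\ge c\,\varphi(\delta)^{-2}$ for all small $\delta$.*

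*(iii) Every problem satisfying Assumption 1 admits an $\eta>0$ with $N_\eta(\delta)=O(\log(1/\delta))$ if and only if (4) holds.*

*Proof.* The positive statements are Theorem 2.3 and Corollary 2.4(i). Note that (4) implies (3).

For (LP), Proposition 3.5 provides runs satisfying (15) with $K\ge c\,\varphi(t)^{-2}$. For (LM), such runs come from Proposition 3.7 with $t_k=t$ and $K=\lfloor\vartheta\varphi(t)^{-2}\rfloor-1$.

If (3) fails, then $t/\varphi(t)^3$ is unbounded as $t\to0$, which proves (i). Taking $t=3\delta$ and using $\varphi(3\delta)\le3^\nu\varphi(\delta)$ gives the lower bound in (ii). If (4) fails, this lower bound is not $O(\log(1/\delta))$, which proves (iii). ∎

For the usual families of rules, failure occurs along single runs.

**Theorem 3.9.** *Let $F(z)=(z_1,0,0)$, $\Omega=\mathbb R^3$ and $\eta>0$. Each of the following occurs for some run starting within $\eta$, with unique subproblem solutions.*

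*(i) For (LP) with $\varphi(t)=t$: $\|z^k\|\to\infty$.*

*(ii) For (LM) with $\varphi(t)=t^\sigma$, $1/3<\sigma\le1$: $\|z^k\|\to\infty$.*

*(iii) For (LM) with $\varphi(t)=t^\sigma$, $0<\sigma\le1$, and any given $s>1/(2\sigma)$: $k^sr_k$, $k\ge1$, stays between two positive constants.*

*(iv) For (LM) with $\varphi(t)=(\log(2+1/t))^{-b}$, $b>1/2$: $r_k^{1/k}\to1$.*

*Proof.* Part (i) is Proposition 3.3.

For (iii), use Proposition 3.7 with $t_k=(k+k_0)^{-s}$ and $k_0$ large. If $\sigma>1/3$, we can also arrange that $s(1-\sigma)\le1$. Then $\psi_k=(k+k_0)^{-s(1-\sigma)}$ is bounded and has infinite sum, so (17) gives (ii).

For (iv), take $t_k=\exp(-(k+k_0)^s)$, with $1/(2b)<s<1$ and $k_0$ large. ∎

By Corollary 2.4(ii), the rule in (iv) gives R-superlinear convergence on convex sets when $0<b\le1/2$. For (LM), the exponent $1/2$ thus separates guaranteed superlinear convergence from possible sublinear convergence.

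Finally, an exact initial Jacobian does not rescue the classical rules.

**Corollary 3.10.** *Consider (LP) with $\varphi(t)=t$, or (LM) with $\varphi(t)=t^\sigma$, $1/2\le\sigma\le1$. There is a $C^\infty$ map $\hat F:\mathbb R^4\to\mathbb R^4$, satisfying Assumption 1 at the origin with $\Omega=\mathbb R^3\times[0,\infty)$, for which some runs with $M_0=\hat F'(z^0)$ and $z^0$ arbitrarily close to the origin tend to infinity.*

*Proof.* For $j\ge3$, let $s_j=2^{-j}$. By Theorem 3.9, choose initial data $(z^{(j)},M^{(j)})$ of a divergent run, with $|z^{(j)}|\le s_j^j$ and $\|M^{(j)}-J\|_\star\le s_j^j$. Let $\chi$ be smooth, supported in $(3/4,4/3)$, and equal to 1 near 1. Define

$$\hat F(z,s)=\Big(Jz+\sum_{j\ge3}\chi(s/s_j)\big[(M^{(j)}-J)(z-z^{(j)})+(s/s_j-1)Jz^{(j)}\big],\ \ s-2s^2\Big).$$

The series converges locally uniformly with all its derivatives, and its sum vanishes at $s=0$. Hence $|z_1|+|s|=O(\|\hat F(z,s)\|)$ near the origin, which gives the error bound.

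Start at $(z^{(j)},s)$ with $s=s_j$. There

$$\hat F=\begin{pmatrix}Jz^{(j)}\\ s-2s^2\end{pmatrix},\qquad\hat F'=\begin{pmatrix}M^{(j)}&Jz^{(j)}/s\\0&1-4s\end{pmatrix},\qquad\|\hat F\|\le s.$$

The step $(0,-s)$ has model residual $(0,2s^2)$, and no feasible step makes the last component smaller. It solves (LP) because $\kappa_0s\le2s^2$. It solves (LM) because the optimality condition reduces to $2s^2(1-4s)\ge\kappa_0^2s$, which holds since $\kappa_0^2\le s\le1/8$.

The new iterate is $(z^{(j)},0)$, and the new matrix is $\operatorname{diag}(M^{(j)},1-2s)$. From then on, the steps of the divergent run, with a zero appended, solve the subproblems. ∎

In the (LP) case of this corollary, the subproblem solutions need not be unique.

## 4. Final remarks

Some modification of the Linear-Programming-Newton parameter, such as the one made in [10], is unavoidable with Broyden's update. The same is true of the classical Levenberg–Marquardt weights. Within the class (2), local convergence requires a cube root of the residual, and a logarithmic iteration count requires the much slower decay in (4). The rule

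$$\kappa_k=\big(\log(2+1/\|F(z^k)\|)\big)^{-1/2}$$

meets both requirements and uses no problem constants. Under Assumption 1 it gives local R-superlinear convergence on convex sets, with one evaluation of $F$ per iteration.

The lower bounds describe the worst case. In the linear examples, uniqueness of the subproblem solutions makes each finite part of the constructed runs stable under small perturbations of the initial data. We do not claim that divergence to infinity occurs on an open set of data. For (LP) with $\varphi(t)=t^\sigma$, $1/3<\sigma<1$, we have proved that excursions are unbounded, but not that a single run diverges.

Rules that use information beyond the current residual, and methods that reject steps or recompute the Jacobian, are not covered. A residual decrease test need not help, however, since the divergent run of Proposition 3.3 multiplies the residual by at most $5/7$ at every iteration.
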